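# Optimal Ensemble Size for Smoothed Weighted Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed weighted ensembling (SWEEN) learns a convex combination of $K$ randomly drawn smoothed classifiers. Liu, Feng, Wang and Dong proved that it reaches excess risk $\varepsilon$ with $O(\varepsilon^{-4})$ candidates and $O(\varepsilon^{-10})$ training points. We show that, for the same estimator and under the same assumptions, $O(\varepsilon^{-1})$ candidates and $O(\varepsilon^{-2})$ training points suffice. The bounds contain no logarithm of $1/\varepsilon$ and do not depend on the input dimension. For inputs of diameter $D$ and noise level $\sigma\le D/\sqrt2$, we determine the worst-case approximation error up to a universal constant, jointly in $K$, $D/\sigma$, the number of classes and the norm of the target. It passes from the Monte Carlo rate $K^{-1/2}$ to the rate $e^{D^2/(4\sigma^2)}/K$. For a fixed number of classes, our bound on the excess risk is also tight in the numbers of training points and noise samples.

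## 1 Introduction

Randomized smoothing averages a classifier over Gaussian perturbations of its input, and thereby certifies it against $l_2$ attacks (Lecuyer et al., 2019; Cohen et al., 2019). The certificate is only as good as the underlying classifier. Liu et al. (2020) proposed SWEEN to improve that classifier: draw $K$ candidates, then fit their weights on $n$ labelled points, using $s$ noise samples per point and candidate.

Their main result (Theorem 2 of that paper) compares the fitted model with the best infinite mixture of candidates. Routine arguments already improve it to $K=O(\varepsilon^{-2})$, by Maurey's sampling method (Pisier, 1981). In a general Hilbert space this exponent cannot be lowered. We show that it can be lowered for smoothed classifiers, and determine by how much. The table lists sufficient sizes for excess risk $\varepsilon$, with all other parameters fixed.

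| | $K$ | $n$ | $s$ |
|---|---|---|---|
| Liu et al. (2020) | $\varepsilon^{-4}$ | $\varepsilon^{-10}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| Maurey's method and standard bounds | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\varepsilon^{-2}$ |
| This paper | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$, or $\varepsilon^{-1}$ for convex losses |

We make three contributions.

1. We bound the distance from a mixture to the convex hull of $K$ random candidates (Theorem 1). In particular, $O(1/\varepsilon)$ candidates also suffice for the $\gamma$-robustness index (Corollary 1).
2. We bound the excess risk of the unmodified empirical risk minimizer (Theorem 2).
3. We prove lower bounds (Theorem 3). They match the terms in $K$ and $s$ up to universal constants, and the term in $n$ up to a further factor $\sqrt{\log M}$, where $M$ is the number of classes.

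## 2 Related Work

**Ensembles of smoothed classifiers.** Horváth et al. (2022) explain the benefit of ensembling by variance reduction, and Sadig et al. (2026) compare aggregation rules. We know of no later improvement of the risk bound of Liu et al. (2020). That bound follows the random feature analysis of Rahimi and Recht (2008), which needs order $\varepsilon^{-2}$ features. The faster rates of Bach (2017) and Rudi and Rosasco (2017) allow signed weights, which SWEEN does not.

**Random convex hulls.** Building on Hayakawa et al. (2023), Hayakawa (2026) shows that the mean of a bounded vector in $\mathbb R^d$ is within $O(d/N)$ of the hull of $N$ samples. Bullins et al. (2026) bound this distance in general norms through fat-shattering dimensions, up to logarithmic factors. Neumayer et al. (2026) integrate a $d$-dimensional function space exactly, using $O(d\log d)$ nodes from a Lewis density. Rates near $1/N$ are therefore not new in themselves. Matching bounds for SWEEN require an estimate that is free of both the dimension and logarithms, for a prescribed sampling distribution. Lemmas 1 and 2 provide one. In $\mathbb R^d$ they improve Hayakawa's rate to $O(\sqrt d/N)$ (Remark 1).

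**Techniques.** Finding nearly uniform weights by duality goes back to Mhaskar et al. (2001) and is used by Neumayer et al. (2026). Liu and Lee (2017) obtain nonnegative weights by a linear correction followed by one truncation. Our Lemma 1 instead iterates a correction and a truncation. The localization in Lemma 2 is that of Bartlett et al. (2005). The role of the second moment of the Gaussian likelihood ratio is familiar from Goldfeld et al. (2020). The lower bounds use a special case of an inequality of Johnson and Schechtman (1989), and a random embedding of $l_2$ into $l_1$ in the spirit of Kashin (1977). We prove the forms that we need.

## 3 Preliminaries

**Notation.** Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, and let $\Phi$ be the standard Gaussian CDF. Unmarked norms are Euclidean or Hilbert norms. The letters $c,C$ denote positive universal constants, which may change from line to line. Throughout, $M,K\ge2$ and $0<\eta<1$.

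**Smoothed candidates.** The data $(x,y)\sim\mathcal D$ lie in $\mathcal X\times\{1,\dots,M\}$, where $\mathcal X\subseteq\mathbb R^d$ has diameter at most $D>0$. A candidate is a map $f(\cdot;\theta):\mathbb R^d\to\Delta_M$, jointly measurable in the input and in $\theta$. Its smoothed version is
$$g(x;\theta)=\mathbb E_{\delta\sim\mathcal N(0,\sigma^2I)}f(x+\delta;\theta).$$
The parameters $\theta_1,\dots,\theta_K$ are drawn i.i.d. from a distribution $p$. The SWEEN model with weights $w\in\Delta_K$ is $\phi_w=\sum_kw_kg(\cdot;\theta_k)$.

**Mixtures.** The class $\mathscr F_p$ consists of the functions $\phi=\int g(\cdot;\theta)\,d\nu(\theta)$, where $\nu$ is a probability measure with bounded density $d\nu/dp$. We write $\|\phi\|_p\le B$ if this density can be taken to be at most $B$. Necessarily $B\ge1$.

**Risk.** Let $l(\cdot,y)$ be $L$-Lipschitz on $\Delta_M$ for every $y$, and let $\mathcal R[\phi]=\mathbb E_{\mathcal D}\,l(\phi(x),y)$. Given i.i.d. data $(x_i,y_i)_{i\le n}$ and independent $\delta_{ijk}\sim\mathcal N(0,\sigma^2I)$, put
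$$\hat g_{ik}=\frac1s\sum_{j=1}^sf(x_i+\delta_{ijk};\theta_k),\qquad \mathcal R_{emp}(w)=\frac1n\sum_{i=1}^nl\Big(\sum_kw_k\hat g_{ik},y_i\Big).$$
The trained model is $\hat\phi=\phi_{\hat w}$, where $\hat w$ is any minimizer of $\mathcal R_{emp}$ over $\Delta_K$.

**Certified robustness.** For $v\in\Delta_M$, let $r_c(v,y)$ be the number $\frac\sigma2[\Phi^{-1}(v_y)-\Phi^{-1}(\max_{k\ne y}v_k)]$ clipped to $[0,D]$. The $\gamma$-robustness index of Liu et al. (2020) is $\mathcal I_\gamma(\phi)=\mathbb E_{\mathcal D}\,\gamma(r_c(\phi(x),y))$.

## 4 Sharp guarantees for SWEEN

This section states the results. All proofs are in Appendix A.

### 4.1 Overview

One function describes the gain due to smoothing. Put $\rho=D/(\sqrt2\sigma)$ and
$$\alpha(t)=\Phi(\rho-t),\qquad\beta(t)=e^{\rho^2/2}\sqrt{\Phi(t-2\rho)},\qquad\Psi(m)=\inf_{t\in\mathbb R}\Big\{\alpha(t)+\frac{\beta(t)}{\sqrt m}\Big\}\quad(m>0).$$
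It arises from splitting the Gaussian likelihood ratio at a threshold. The large values have mean $\alpha$ and contribute at the Monte Carlo rate. The remaining values have $L^2$ norm $\beta$, and their contribution can be cancelled by reweighting.

**Proposition 1.** *The function $\Psi$ is nonincreasing, $\sqrt m\,\Psi(m)$ is nondecreasing, and $\Psi(m)=1$ for $m\le1$. Moreover,*
$$\Psi(m)\le\min\{1,\;e^{\rho^2/2}/\sqrt m\}.$$
*The reverse inequality holds up to a factor $7$ when $m\le e^{\rho^2/2}$ and when $m\ge e^{2\rho^2}$.*

Our two main error terms are
$$\mathcal E_K=\sqrt{\frac BK}\;\Psi\Big(\frac K{BM}\Big)\le\min\Big\{\sqrt{\frac BK},\ \frac{B\sqrt M\,e^{D^2/(4\sigma^2)}}K\Big\},$$
$$\mathcal E_n=\sqrt{\frac{\log K}n}\;\Psi\Big(\frac{\log K}{\log M}\Big)\le\min\Big\{\sqrt{\frac{\log K}n},\ e^{D^2/(4\sigma^2)}\sqrt{\frac{\log M}n}\Big\}.$$

### 4.2 Approximation and certified robustness

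**Theorem 1.** *Fix $\phi\in\mathscr F_p$ with $\|\phi\|_p\le B$, and a probability measure $\mu$ on $\mathcal X$. With probability at least $1-\eta$, there is $w\in\Delta_K$ with $\max_kw_k\le6B/K$ and*
$$\|\phi_w-\phi\|_{L^2(\mu;\mathbb R^M)}\le C\Big(\mathcal E_K+\frac{B\log(e/\eta)}K\Big).$$

Lemma 1 of Liu et al. (2020) approximates the robustness index at rate $K^{-1/4}$. Theorem 1 gives the rate $1/K$.

**Corollary 1.** *Let $\gamma$ be Lipschitz, and fix $\phi\in\mathscr F_p$ with $\|\phi\|_p\le B$. With probability at least $1-\eta$, some $w\in\Delta_K$ satisfies*
$$\mathcal I_\gamma(\phi_w)\ge\mathcal I_\gamma(\phi)-C'B\log(e/\eta)/K,$$
*where $C'$ depends only on $\gamma,M,D,\sigma$.*

### 4.3 Risk of the trained model

**Theorem 2.** *Fix $\phi\in\mathscr F_p$ with $\|\phi\|_p\le B$, and let $n\ge\log K$. With probability at least $1-\eta$ over the candidates, the data and the noise,*
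$$\mathcal R[\hat\phi]-\mathcal R[\phi]\le CL\left(\mathcal E_K+\mathcal E_n+\frac1{\sqrt s}+\frac{B\log(e/\eta)}K+\sqrt{\frac{\log(e/\eta)}n}\right).$$
*If every $l(\cdot,y)$ is convex, then $1/\sqrt s$ may be replaced by $\sqrt{B/(Ks)}+\sqrt{\log K/(ns)}$.*

Substituting the bounds of Section 4.1 gives the following strengthening of Theorem 2 of Liu et al. (2020).

**Corollary 2.** *Suppose that $\inf_{\mathscr F_p}\mathcal R$ is attained at some $\phi_0$ with $\|\phi_0\|_p\le B$. Then $\mathcal R[\hat\phi]-\inf_{\mathscr F_p}\mathcal R<\varepsilon$ with probability at least $1-\eta$, provided that*
$$K\ge\frac{CBL}\varepsilon\Big(\min\Big\{\frac L\varepsilon,\ \sqrt M\,e^{D^2/(4\sigma^2)}\Big\}+\log\frac e\eta\Big),\qquad s\ge\frac{CL^2}{\varepsilon^2},$$
$$n\ge\log K+\frac{CL^2}{\varepsilon^2}\Big(\min\big\{\log K,\ e^{D^2/(2\sigma^2)}\log M\big\}+\log\frac e\eta\Big).$$
*For convex losses, $s\ge CL^2\varepsilon^{-2}(B/K+\log K/n)$ suffices. If the infimum is not attained, the same holds with $\phi_0$ an $\varepsilon/2$-minimizer.*

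### 4.4 Lower bounds

By an instance we mean a choice of $d$, $\mathcal X$, $\mathcal D$, the candidates, $p$, a $1$-Lipschitz loss, and a mixture $\phi$ with $\|\phi\|_p\le B$.

**Theorem 3.** *Let $D\ge\sqrt2\sigma$, $1\le B\le K$, $n\ge\log K$ and $s\ge1$.*

1. *There is an instance with a convex loss and $d\le C(1+K/(BM))$ such that, with probability at least $4/5$,*
$$\min_{w\in\Delta_K}\mathcal R[\phi_w]-\mathcal R[\phi]\ge c\,\mathcal E_K.$$
2. *There is an instance such that, with probability at least $c$, every empirical risk minimizer satisfies*
$$\mathcal R[\hat\phi]-\mathcal R[\phi]\ge c\Big(\mathcal E_K+\sqrt{\frac{\log K}n}\,\Psi(\log K)+\frac1{\sqrt s}\Big).$$

By Proposition 1, the middle term is at least $c\,\mathcal E_n/\sqrt{\log M}$ and at least $c/\sqrt n$. Also $\mathcal E_K\ge B/K$. Thus, at constant confidence and for fixed $M$, Theorems 2 and 3 agree up to a constant for all admissible values of the other parameters.

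Part 1 applies to every rule for choosing the weights. For small $\varepsilon$, the worst-case number of candidates needed is therefore
$$K=\Theta\Big(BL\sqrt M\,e^{D^2/(4\sigma^2)}/\varepsilon\Big),$$
with universal implied constants.

## 5 Conclusions

We determined the worst-case approximation error of SWEEN for $D\ge\sqrt2\sigma$ and, for a fixed number of classes, the worst-case excess risk of the trained model. Smoothing lowers the required number of candidates to order $1/\varepsilon$, uniformly in the dimension.

The factor $e^{D^2/(4\sigma^2)}$ is enormous for raw images. At practical accuracies the operative guarantee is then $K=O(BL^2/\varepsilon^2)$, and Theorem 3 shows that a better one requires further assumptions. We leave open the factor $\sqrt{\log M}$ in the estimation term, and the optimal dependence on $s$ for convex losses.

## Appendix A. Proofs

We write $\chi$ for independent uniform signs and $\xi$ for independent standard Gaussians. We use symmetrization, scalar contraction, and the inequalities of Hoeffding, McDiarmid and Paley–Zygmund in their standard forms (Boucheron et al., 2013). We also use the following facts.

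**(F1)** *Gaussian Poincaré inequality.* For smooth Lipschitz $F$, $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$.

**(F2)** For bounded $T\subset\mathbb R^N$, $\mathbb E\sup_{v\in T}\langle\chi,v\rangle\le\sqrt{\pi/2}\,\mathbb E\sup_{v\in T}\langle\xi,v\rangle$. For finite $T$, the left side is at most $\sqrt{2\log|T|}\max_{v\in T}\|v\|$.

**(F3)** *(Bousquet, 2002.)* Let $V$ be the supremum of the averages, over $N$ i.i.d. points, of a separable class of centered functions bounded by $b$ and with variances at most $v$. With probability at least $1-e^{-t}$,
$$V\le2\mathbb EV+\sqrt{2vt/N}+4bt/(3N).$$

**(F4)** *(Maurer, 2016.)* If $h_1,\dots,h_n$ are $L$-Lipschitz on $\Delta_M$ and $T\subseteq\Delta_M^n$, then
$$\mathbb E\sup_{v\in T}\sum_i\chi_ih_i(v_i)\le\sqrt2L\,\mathbb E\sup_{v\in T}\sum_{i,m}\chi_{im}v_{im}.$$

**(F5)** $\mathbb E|\langle\chi,v\rangle|\ge\|v\|/\sqrt2$ (Szarek, 1976). By Hölder's inequality, $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}$.

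### A.1 Proof of Proposition 1

For a scalar Gaussian $\xi$, let $\Lambda=e^{\rho\xi-\rho^2/2}$. Completing the square gives
$$\alpha(t)=\mathbb E[\Lambda;\,\xi>t],\qquad\beta(t)^2=\mathbb E[\Lambda^2;\,\xi\le t].\tag{1}$$
Both monotonicity claims follow from the definition, and the upper bounds follow by letting $t\to\pm\infty$. Since $\alpha+\beta\ge\mathbb E\Lambda=1$, we have $\Psi(m)=1$ for $m\le1$.

Let $m\le e^{\rho^2/2}$. If $t\le\rho+1$, then $\alpha(t)\ge\Phi(-1)>1/7$. Otherwise
$$\beta(t)^2\ge e^{\rho^2/2}\,\mathbb E[\Lambda;\,\rho<\xi\le\rho+1]\ge m/3.$$

Let $m\ge e^{2\rho^2}$. If $t\ge2\rho-1$, then $\beta(t)\ge e^{\rho^2/2}/7$. Otherwise
$$\alpha(t)\ge e^{-3\rho^2/2}\,\mathbb E[\Lambda^2;\,2\rho-1<\xi\le2\rho]\ge\frac{e^{-\rho^2/2}}3\ge\frac{e^{\rho^2/2}}{3\sqrt m}.\qquad\square$$

### A.2 Proofs of Theorem 1 and Corollary 1

The first lemma is the main step. A uniformly small change in the coefficients of a Gaussian sum of unit vectors makes its covariance bounded, whatever the number of terms.

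**Lemma 1.** *Let $z_1,\dots,z_N$ have norm at most $1$ in a real Hilbert space $\mathcal H$, and let $\tau>0$ and $\xi\sim\mathcal N(0,I_N)$. There is a decomposition $\xi=a+b$, measurable in $\xi$ and the Gram matrix of the $z_k$, such that $\|a\|_\infty\le\tau$ and, for all $v\in\mathbb R^N$ and $u\in\mathcal H$,*
$$\mathbb E\langle v,b\rangle^2\le4\|v\|^2,\qquad\mathbb E\Big\langle u,\sum_kb_kz_k\Big\rangle^2\le\frac{36}{\tau^2}\|u\|^2.$$

*Proof.* Define $Z:\mathbb R^N\to\mathcal H$ by $Ze_k=z_k$, and let $G=Z^*Z$. For $j\ge1$ put
$$\tau_j=2^{-j}\tau,\qquad\lambda_j=16^j/\tau^2,\qquad H_j=G(G+\lambda_jI)^{-1}.$$
Then $0\preceq H_j\preceq I$. Since $x/(x+\lambda)^2\le1/(4\lambda)$ for $x\ge0$,
$$\|H_je_k\|^2\le\frac{G_{kk}}{4\lambda_j}\le\frac1{4\lambda_j},\qquad\|(I-H_j)Z^*\|_{op}\le\frac{\sqrt{\lambda_j}}2=\frac{4^j}{2\tau}.\tag{2}$$
Starting from $y_0=\xi$, and applying $\tanh$ coordinatewise, set
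$$a^{(j)}=\tau_j\tanh(H_jy_{j-1}/\tau_j),\qquad y_j=H_jy_{j-1}-a^{(j)}.$$
Each $y_j$ is a smooth odd function of $\xi$, so it has mean zero. Its Jacobian is $J_j=D_jH_jJ_{j-1}$, where $J_0=I$ and $D_j$ is diagonal with entries $\tanh^2((H_jy_{j-1})_k/\tau_j)$. In particular $\|J_j\|_{op}\le1$.

Let $q_0=1$ and $q_j=2^{-(j+1)}q_{j-1}$. We claim that
$$\mathbb E\langle v,y_j\rangle^2\le q_j^2\|v\|^2\quad\text{for all }v.\tag{3}$$
This is clear for $j=0$. Assume it for $j-1$. Using $\tanh^4x\le x^2$ and (2),
$$\mathbb E(D_j)_{kk}^2\le\frac{\mathbb E\langle H_je_k,y_{j-1}\rangle^2}{\tau_j^2}\le\frac{q_{j-1}^2}{4\lambda_j\tau_j^2}=q_j^2.$$
By (F1),
$$\mathbb E\langle v,y_j\rangle^2\le\mathbb E\|J_{j-1}^\top H_jD_jv\|^2\le\mathbb E\|D_jv\|^2\le q_j^2\|v\|^2,$$
which proves (3).

Now sum the identities $y_{j-1}=a^{(j)}+(I-H_j)y_{j-1}+y_j$. By (3), $y_j\to0$ in $L^2$. Hence $\xi=a+b$, with
$$a=\sum_{j\ge1}a^{(j)},\qquad b=\sum_{j\ge1}(I-H_j)y_{j-1},$$
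and $\|a\|_\infty\le\sum_j\tau_j=\tau$. Finally, (2) and (3) give
$$\|\langle v,b\rangle\|_{L^2}\le\|v\|\sum_{j\ge1}q_{j-1}\le2\|v\|,$$
$$\|\langle u,Zb\rangle\|_{L^2}\le\frac{\|u\|}{2\tau}\sum_{j\ge1}4^jq_{j-1}=\frac{\|u\|}{2\tau}\Big(4+4+2+\frac12+\cdots\Big)\le\frac{6\|u\|}\tau.\qquad\square$$

The second lemma turns such a decomposition into positive weights.

**Lemma 2.** *Let $G_1,\dots,G_N$ be i.i.d. centered elements of a separable Hilbert space, with $\|G_k\|\le\sqrt2$. Let $\xi\sim\mathcal N(0,I_N)$ be independent of them. Suppose that $\xi=a+b$ with $\|a\|_\infty\le\tau=1/128$ and $\mathbb E\|\sum_kb_kG_k\|\le\Gamma$. Then for every $t>0$, with probability at least $1-e^{-t}$, some $v\in[\frac12,\frac32]^N$ satisfies*
$$\Big\|\sum_kv_kG_k\Big\|\le64\Gamma+48t.$$

*Proof.* Identify a vector $h$ with the functional $\langle h,\cdot\rangle$. Write $P$ for the law of $G_1$ and $P_N$ for the empirical measure. Let $\psi(x)=x-|x|/2=\min_{1/2\le v\le3/2}vx$. By the minimax theorem,
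$$\min_{v\in[1/2,3/2]^N}\frac1N\Big\|\sum_kv_kG_k\Big\|=\sup_{\|h\|\le1}P_N\psi(h).\tag{4}$$
Put $r=8(16\Gamma+12t)/N$ and $T=\{h:\|h\|\le1,\ P|h|\le r\}$. Define
$$V=\sup_{h\in T}(P_N-P)\psi(h),\qquad W=\frac1N\,\mathbb E\sup_{h\in T}\sum_k\xi_kh(G_k).$$
Symmetrization, contraction and (F2) give $\mathbb E\sup_TP_N|h|\le r+3W$. Since $\psi$ is $3/2$-Lipschitz, they also give $\mathbb EV\le4W$. The decomposition of $\xi$ yields
$$W\le\tau\,\mathbb E\sup_TP_N|h|+\Gamma/N\le\tau(r+3W)+\Gamma/N.$$
Thus $W\le2(\tau r+\Gamma/N)$.

For $h\in T$ we have $|\psi(h)-P\psi(h)|\le3$ and $\operatorname{Var}\psi(h)\le\frac94\sqrt2\,r\le4r$. By (F3), with probability at least $1-e^{-t}$,
$$V\le\frac r8+\frac{16\Gamma}N+\sqrt{\frac{8rt}N}+\frac{4t}N\le\frac{3r}8+\frac{16\Gamma+12t}N=\frac r2.$$

Work on this event. Since $Ph=0$, we have $P\psi(h)=-P|h|/2$. Hence $P_N\psi(h)\le r/2$ for $h\in T$. If $\|h\|\le1$ and $P|h|>r$, then $h'=rh/P|h|$ lies in $T$ and $P_N\psi(h')\le V-r/2\le0$. By positive homogeneity, $P_N\psi(h)\le0$. So (4) is at most $r/2$. $\square$

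**Remark 1.** Let $z_1,\dots,z_N$ be i.i.d. and centered in the unit ball of a separable Hilbert space, and let $A$ be a Hilbert–Schmidt operator. Summing the second bound of Lemma 1 over an orthonormal basis gives $\mathbb E\|A\sum_kb_kz_k\|\le C\|A\|_{HS}$. By Lemma 2, with probability at least $1-\eta$, the origin is within
$$C\big(\|A\|_{HS}+\|A\|_{op}\log(1/\eta)\big)/N$$
of $\operatorname{conv}\{Az_k\}$. The identity on $\mathbb R^d$ gives the rate $\sqrt d/N$.

**A representation of smoothing.** By Jung's theorem, after a translation we may assume that $\|x\|\le D/\sqrt2$ on $\mathcal X$. Let $Q$ be the standard Gaussian measure on $\mathbb R^{d+1}$, and put
$$\tilde x=\Big(x/\sigma,\sqrt{\rho^2-\|x\|^2/\sigma^2}\Big),\qquad\Lambda_x(z)=e^{\langle\tilde x,z\rangle-\rho^2/2},\qquad\tilde f_\theta(z)=f(\sigma z_1,\dots,\sigma z_d;\theta).$$
A Gaussian change of measure gives $g(x;\theta)=\mathbb E_Q[\tilde f_\theta\Lambda_x]$. For $t\in\mathbb R$, split $\Lambda_x=\Lambda_x^{hi}+\Lambda_x^{lo}$, where $\Lambda_x^{hi}=\Lambda_x\mathbf 1\{\langle\tilde x,z\rangle>\rho t\}$. Since $\|\tilde x\|=\rho$, (1) gives
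$$\mathbb E_Q\Lambda_x^{hi}=\alpha(t),\qquad\|\Lambda_x^{lo}\|_{L^2(Q)}=\beta(t)\qquad\text{for every }x\in\mathcal X.\tag{5}$$

*Proof of Theorem 1.* Let $\nu$ be the mixing measure of $\phi$. First suppose that $\theta_1,\dots,\theta_N$ are i.i.d. from $\nu$. Put
$$F_k=\tilde f_{\theta_k}-\int\tilde f_\theta\,d\nu(\theta),\qquad G_k(x)=g(x;\theta_k)-\phi(x)=\mathbb E_Q[F_k\Lambda_x].$$
Both functions have Euclidean norm at most $\sqrt2$ at every point. Conditionally on the $\theta_k$, apply Lemma 1 to $z_k=F_k/\sqrt2$ in $L^2(Q;\mathbb R^M)$, with $\tau=1/128$.

Fix $x$. The first bound of that lemma, summed over the $M$ coordinates, and (5) give
$$\mathbb E\Big\|\sum_kb_k\mathbb E_Q[F_k\Lambda_x^{hi}]\Big\|^2\le8N\alpha(t)^2.$$
The second bound, with $u=\Lambda_x^{lo}e_m$ for $m=1,\dots,M$, gives
$$\mathbb E\Big\|\sum_kb_k\mathbb E_Q[F_k\Lambda_x^{lo}]\Big\|^2\le\frac{72}{\tau^2}M\beta(t)^2.$$
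Integrate over $x\sim\mu$ and optimize over $t$. Then
$$\mathbb E\Big\|\sum_kb_kG_k\Big\|_{L^2(\mu)}\le C\sqrt N\,\Psi(N/M).$$
Apply Lemma 2 and set $w_k=v_k/\sum_jv_j$. With probability at least $1-\eta/2$, we obtain $w_k\le3/N$ and
$$\|\phi_w-\phi\|_{L^2(\mu)}\le C\Big(\frac{\Psi(N/M)}{\sqrt N}+\frac{\log(2/\eta)}N\Big).\tag{6}$$

Now let $\theta_1,\dots,\theta_K$ be i.i.d. from $p$. If $K<8B\log(2/\eta)$, uniform weights satisfy the theorem, because the error is at most $\sqrt2$. Otherwise, keep each $\theta_k$ independently with probability $B^{-1}(d\nu/dp)(\theta_k)$. Given the set of kept indices, the kept parameters are i.i.d. from $\nu$. Their number $N$ is binomial with mean $K/B$, so Chernoff's bound gives
$$\mathbb P\big(N<K/(2B)\big)\le e^{-K/(8B)}\le\eta/2.$$
Give the other candidates weight zero. The result follows from (6) and Proposition 1. $\square$

*Proof of Corollary 1.* Clip $\Phi^{-1}$ to the interval $[\Phi^{-1}(1/M)-2D/\sigma,\ 2D/\sigma]$. The resulting function is Lipschitz on $[0,1]$, and using it in place of $\Phi^{-1}$ does not change $r_c$. Indeed, if $v_y\le\max_{k\ne y}v_k$, both versions vanish. Otherwise $v_y\ge1/M$ and $\max_{k\ne y}v_k\le1/2$, so both versions equal $D$ whenever either value is clipped.

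Hence $\gamma(r_c(\cdot,y))$ is Lipschitz, with a constant depending only on $\gamma,M,D,\sigma$. Apply Theorem 1 with $\mu$ the law of $x$. $\square$

### A.3 Proof of Theorem 2

Subtract from $l(\cdot,y)$ its value at the barycenter of $\Delta_M$. This changes neither the minimizers nor the excess risk, and ensures that $|l|\le L$. By Theorem 1, with probability at least $1-\eta/3$ there is $w^*$, depending only on the candidates, with
$$\|w^*\|^2\le\frac{6B}K,\qquad\mathcal R[\phi_{w^*}]-\mathcal R[\phi]\le CL\Big(\mathcal E_K+\frac{B\log(e/\eta)}K\Big).\tag{7}$$
Condition on such candidates. Put $\bar{\mathcal R}(w)=\mathbb E\,\mathcal R_{emp}(w)$ and $e_{ik}=\hat g_{ik}-g(x_i;\theta_k)$.

*Bias.* Given $(x_i,y_i)$, the vectors $e_{i1},\dots,e_{iK}$ are independent and centered, with $\mathbb E\|e_{ik}\|^2\le1/s$. Therefore
$$|\bar{\mathcal R}(w)-\mathcal R[\phi_w]|\le L\|w\|/\sqrt s.\tag{8}$$
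For convex losses, Jensen's inequality also gives $\mathcal R[\phi_w]\le\bar{\mathcal R}(w)$.

*Uniform deviation.* Let $S=\sup_w(\bar{\mathcal R}(w)-\mathcal R_{emp}(w))$. The blocks $(x_i,y_i,(\delta_{ijk})_{j,k})$ are i.i.d. A linear function on $\Delta_K$ is maximized at a vertex, so symmetrization and (F4) give
$$\mathbb ES\le\frac{2\sqrt2L}n\,\mathbb E\max_k\sum_i\langle\chi_i,\hat g_{ik}\rangle,\qquad\chi_i\in\{\pm1\}^M.$$
We bound separately the contributions of the three terms in
$$\hat g_{ik}=\mathbb E_Q[\tilde f_{\theta_k}\Lambda_{x_i}^{hi}]+\mathbb E_Q[\tilde f_{\theta_k}\Lambda_{x_i}^{lo}]+e_{ik}.$$

The first term has norm at most $\alpha(t)$. By (F2), it contributes at most $\alpha(t)\sqrt{2n\log K}$.

Since $\tilde f_{\theta_k}$ takes values in the simplex, the second term contributes at most
$$\mathbb E\,\mathbb E_Q\max_{m\le M}\sum_i\chi_{im}\Lambda_{x_i}^{lo}\le\sqrt{2\log M}\;\mathbb E\,\mathbb E_Q\Big(\sum_i(\Lambda_{x_i}^{lo})^2\Big)^{1/2}\le\beta(t)\sqrt{2n\log M}.$$

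For the third term, McDiarmid's inequality gives $\mathbb P(\sqrt s\|e_{ik}\|>1+u)\le e^{-u^2}$ for $u\ge0$. Hence $\mathbb Ee^{s\|e_{ik}\|^2/4}\le2\sqrt e\le e^2$. By independence over $i$ and Jensen's inequality,
$$\mathbb E\max_k\sum_i\|e_{ik}\|^2\le\frac{4(\log K+2n)}s\le\frac{12n}s.$$
By (F2), this term contributes at most $\sqrt{24n\log K/s}$.

Optimizing over $t$ yields
$$\mathbb ES\le CL\Big(\mathcal E_n+\sqrt{\frac{\log K}{ns}}\Big).\tag{9}$$

*Conclusion.* By the inequalities of McDiarmid and Hoeffding, with probability at least $1-2\eta/3$ both $S-\mathbb ES$ and $\mathcal R_{emp}(w^*)-\bar{\mathcal R}(w^*)$ are at most $L\sqrt{2\log(3/\eta)/n}$. Since $\mathcal R_{emp}(\hat w)\le\mathcal R_{emp}(w^*)$,
$$\mathcal R[\hat\phi]-\mathcal R[\phi_{w^*}]\le\big(\mathcal R[\hat\phi]-\bar{\mathcal R}(\hat w)\big)+S+\big(\mathcal R_{emp}(w^*)-\bar{\mathcal R}(w^*)\big)+\big(\bar{\mathcal R}(w^*)-\mathcal R[\phi_{w^*}]\big).$$
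By (8), the first and last terms are each at most $L/\sqrt s$. For convex losses the first is nonpositive, and the last is at most $L\sqrt{6B/(Ks)}$. Combine this with (7), (9) and $n\ge\log K$. $\square$

### A.4 Proof of Theorem 3

We first construct classifiers whose smoothed values realize every sign pattern, with margin of order $\Psi(m)$. In $\mathbb R^{2m}$, let $\mathcal X_m$ consist of the points $x_j^+=\sigma\rho e_{2j-1}$ and $x_j^-=\sigma\rho e_{2j}$, for $j\le m$. Its diameter is $D$.

**Lemma 3.** *Let $\rho\ge1$. There are a number $\kappa_m\in[c\Psi(m),1]$ and functions $h_\omega:\mathbb R^{2m}\to\{\pm1\}$, indexed by $\omega\in\{\pm1\}^m$, such that*
$$\mathbb E_\delta\,h_\omega(x_j^\pm+\delta)=\pm\kappa_m\omega_j\qquad\text{for all }\omega\text{ and }j.$$

*Proof.* For $z\sim\mathcal N(0,I_{2m})$, put
$$\Lambda_j^+=e^{\rho z_{2j-1}-\rho^2/2},\qquad\Lambda_j^-=e^{\rho z_{2j}-\rho^2/2},\qquad U_j=\Lambda_j^+-\Lambda_j^-.$$
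Define $h_\omega(\sigma z)=\operatorname{sign}\sum_j\omega_jU_j$, breaking ties arbitrarily. Its smoothed value at $x_j^\pm$ is $\mathbb E[h_\omega\Lambda_j^\pm]$.

Swapping the two coordinates in every pair shows that $\mathbb E[h_\omega(\Lambda_j^++\Lambda_j^-)]=0$. The variables $\omega_jU_j$ are i.i.d. and symmetric, so $\mathbb E[h_\omega U_j]=\omega_j\mathbb E|\sum_iU_i|/m$. The identity therefore holds with
$$\kappa_m=\frac1{2m}\,\mathbb E\Big|\sum_jU_j\Big|\ge\frac{\mathbb E\|U\|}{2\sqrt2\,m},$$
where we used (F5).

Since $\rho\ge1$,
$$|U_j|\ge(1-e^{-1})\,\Lambda_j^+\,\mathbf 1\{z_{2j-1}\ge0\}\,\mathbf 1\{z_{2j}\le-1\}.$$
Apply Jensen's inequality in the even coordinates. Note also that $\Lambda_j^+\mathbf 1\{z_{2j-1}<0\}$ is stochastically dominated by $\Lambda_j^+\mathbf 1\{z_{2j-1}\ge0\}$. It follows that $\mathbb E\|U\|\ge cS$, where $S=\mathbb E\|(\Lambda_1^+,\dots,\Lambda_m^+)\|$.

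It remains to show that $m\Psi(m)\le6S$. Choose $t$ with $1-\Phi(t)=1/(2m)$, and let $\bar\Lambda=e^{\rho t-\rho^2/2}$. Restricting to the event that exactly one odd coordinate exceeds $t$ gives
$$S\ge m\alpha(t)/2\ge\bar\Lambda/4.$$
Let $Y=\sum_j(\Lambda_j^+)^2\mathbf 1\{z_{2j-1}\le t\}$. Then $\mathbb EY=m\beta(t)^2$ and $\mathbb EY^2\le(\mathbb EY)^2+\bar\Lambda^2\mathbb EY$. If $\mathbb EY\ge\bar\Lambda^2$, then (F5) gives $S\ge\mathbb E\sqrt Y\ge\sqrt{\mathbb EY/2}$. Otherwise $\sqrt{\mathbb EY}\le\bar\Lambda\le4S$. In both cases, $m\Psi(m)\le m\alpha(t)+\sqrt m\,\beta(t)\le6S$. $\square$

*Proof of part 1.* Put
$$N=K/B,\qquad J=\min\{\lfloor M/2\rfloor,\lceil N\rceil\},\qquad q=1+\lceil20N/J\rceil,\qquad m=10^4q.$$
Index the candidates by $(i,\omega)\in\{1,\dots,J\}\times\{\pm1\}^m$. Candidate $(i,\omega)$ outputs class $2i-1$ where $h_\omega=1$, and class $2i$ elsewhere. Let $\nu$ be uniform on these indices. Let $p$ draw from $\nu$ with probability $1/B$, and otherwise return a fixed index $\theta_0=(1,\omega_0)$. Then $d\nu/dp\le B$.

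Let $x$ be uniform on $\mathcal X_m$, with arbitrary labels. On $\mathcal X_m$, the $\nu$-mixture $\phi$ equals the uniform vector $v_0$ on the first $2J$ classes. Take $l(v,y)=\|v-v_0\|$, so that $\mathcal R[\phi]=0$.

Let $S_i$ be the matrix whose columns are the sign vectors of the draws from $\nu$ with first index $i$. Append one column $\omega_0$ to $S_1$. Call $i$ *good* if $S_i$ has at most $q$ columns and
$$\|S_iv\|_1/m\ge\|v\|/4\qquad\text{for all }v.\tag{10}$$
By Markov's inequality, $S_i$ has more than $q$ columns with probability at most $1/20$.

Condition on the number of columns, and suppose it is at most $q$. Flipping the signs of rows does not affect (10), so we may treat all entries as independent uniform signs, even for $i=1$. By (F5), $\mathbb E\|S_iv\|_1/m\ge\|v\|/\sqrt2$. Symmetrization and contraction give
$$\mathbb E\sup_{\|v\|\le1}\frac{\mathbb E\|S_iv\|_1-\|S_iv\|_1}m\le2\sqrt{q/m}=\frac1{50}.$$
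This nonnegative supremum exceeds $2/5$ with probability at most $1/20$, and otherwise (10) holds. Thus each $i$ is good with probability at least $9/10$. By Markov's inequality, at least $J/2$ indices are good with probability at least $4/5$.

Work on this event and fix $w\in\Delta_K$. Let $v^{(i)}$ be the weights that $w$ places on the columns of $S_i$, and let $W_i$ be their sum. At $x_j^\pm$, the coordinates $2i-1$ and $2i$ of $\phi_w-\phi$ form a block with squared norm
$$\tfrac12\big[(W_i-1/J)^2+\kappa_m^2(S_iv^{(i)})_j^2\big].$$
For good $i$, we have (10) and $\|v^{(i)}\|\ge W_i/\sqrt q$. So the average over $x$ of the norm of this block is at least
$$\frac1{\sqrt2}\max\Big\{\Big|W_i-\frac1J\Big|,\ \frac{\kappa_mW_i}{4\sqrt q}\Big\}\ge\frac{\kappa_m}{8\sqrt2\,J\sqrt q}.$$
Minkowski's inequality over the good blocks gives $\mathcal R[\phi_w]\ge\kappa_m/(16\sqrt{Jq})$.

Finally, $Jq\le24N$ and $q\le62\max\{1,N/M\}$. The latter bounds $d=2m$. Lemma 3 and Proposition 1 now give $\mathcal R[\phi_w]\ge c\,\Psi(N/M)/\sqrt N=c\,\mathcal E_K$. $\square$

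*Proof of part 2.* It suffices to give one instance for each of the three terms, and to use the instance for the largest. Part 1 handles $\mathcal E_K$. The other two instances use only classes $1$ and $2$, which we identify with $+1$ and $-1$. We describe a prediction $v$ by $u=v_1-v_2$, and write $\hat u_{ik}$ for the value of $u$ at $\hat g_{ik}$. In both instances $\phi$ is the mixture with $\nu=p$, so $\|\phi\|_p\le1\le B$.

*The term $1/\sqrt s$.* Take $\mathcal X=\{0\}\subset\mathbb R$, the loss $-|u|/2$, and $\tau=1/\sqrt{8s}$. Let $p$ be uniform on two candidates: the sign classifier, and the constant predictor with $u=\tau$. Then $\mathcal R[\phi]=-\tau/4$, while the sign classifier has smoothed value $u=0$.

Put $A_k=n^{-1}\sum_i|\hat u_{ik}|$. We have $\mathcal R_{emp}(w)\ge-\frac12\sum_kw_kA_k$, with equality at the vertices. Hence every minimizer is supported on the indices that maximize $A_k$.

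A constant candidate has $A_k=\tau$. With probability $1/2$, candidate $1$ is the sign classifier. In that case $\mathbb EA_1\ge2\tau$ by (F5), and $\mathbb EA_1^2\le1/s=8\tau^2$. The Paley–Zygmund inequality then gives $\mathbb P(A_1>\tau)\ge1/8$. On this event $\mathcal R[\hat\phi]=0$, and the excess risk is $\tau/4$.

*The term in $n$.* This term is at most $1$. By the previous instance, we may therefore assume that $s$ exceeds a large universal constant.

Let $m=\lfloor\log_2K\rfloor$. Let $x$ be uniform on $\mathcal X_m$, and let $y$ be an independent uniform sign. Take the loss $-(y+\tau)u/4$, with $\tau\in(0,1/2]$ chosen below. Let $p$ give mass $1/2$ to the constant predictor $u=1$, and spread the rest uniformly over the $h_\omega$. Every $h_\omega$ has risk $0$, whereas $\mathcal R[\phi]=-\tau/8$.

The loss is linear, so every minimizer is supported on the candidates that maximize the score $n^{-1}\sum_i(y_i+\tau)\hat u_{ik}$. With probability at least $1/2$ we have $\sum_iy_i\le0$, and then the constant predictor scores at most $\tau$. Condition on such labels.

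The $i$-th training input is $x_{I_i}^{\chi_i}$, for a uniform index $I_i$ and an independent uniform sign $\chi_i$. Put $T_j=\sum_{i:I_i=j}(y_i+\tau)\chi_i$. This is a sum of independent symmetric variables. Since $n\ge m\log2$,
$$\frac n{4m}\le\mathbb ET_j^2\le\frac{9n}{4m},\qquad\mathbb ET_j^4\le C\Big(\frac nm\Big)^2.$$
By (F5), $\mathbb E\sum_j|T_j|\ge c\sqrt{mn}$. Also $\mathbb E(\sum_j|T_j|)^2\le9mn/4$. The Paley–Zygmund inequality gives universal constants $c_1,c_2\in(0,1]$, independent of $\tau$, such that $\sum_j|T_j|\ge c_1\sqrt{mn}$ with probability at least $c_2$. Set
$$\tau=\frac{c_1\kappa_m}3\sqrt{\frac mn}\le\frac12.$$

The candidates are independent of the data. So the pattern $\omega_j=\operatorname{sign}T_j$ occurs among them with probability at least
$$1-(1-2^{-m-1})^K\ge1-e^{-1/2}.$$
Consider its first occurrence. Over the smoothing noise, its score has mean $\kappa_m\sum_j|T_j|/n\ge3\tau$ and variance at most $9/(4ns)$. Lemma 3 and Proposition 1 give $\kappa_m\sqrt m\ge c$, so $n\tau^2\ge c$. Since $s$ is large, Chebyshev's inequality shows that this score is at least $2\tau$ with probability at least $1/2$.

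On the intersection of these events, which has probability at least $c$, the constant predictor receives no weight. Thus $\mathcal R[\hat\phi]=0$, and
$$\mathcal R[\hat\phi]-\mathcal R[\phi]=\frac\tau8\ge c\sqrt{\frac mn}\,\Psi(m)\ge c\sqrt{\frac{\log K}n}\,\Psi(\log K).\qquad\square$$
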